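# Modal Matrix Completion from a Minority of Correct Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the completion of an $m\times n$ matrix of rank $r$ with entries in $[-1,1]$, when each observation is correct with probability at least $\alpha$ and is otherwise arbitrary. Here $\alpha>0$ is any fixed constant, and the outlier law may depend on the entry, the matrix and all earlier observations. Put $k=\lfloor1/\alpha\rfloor$. We give a polynomial-time algorithm whose sequential predictions match the correntropy risk of the true matrix at scale $\sigma$, up to $\varepsilon$, after $O((m+n)\log(m+n)\,r^{2k}\sigma^{-4k}\varepsilon^{-6})$ observations in any pattern. If each correct value is the mode of its observation law, with a gap, the matrix itself is estimated. Under incoherence and independent uniform sampling, every entry is then recovered, with a sample size logarithmic in the inverse error. For $\alpha<1/2$ with $1/\alpha$ not an integer, we prove a lower bound against low-degree tests, on a nonuniform pattern, with the same exponent $2k$. This is evidence that the cost of efficient completion jumps from $r$ to $r^4$ observations per row when the correct entries lose their majority.

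**Keywords:** robust matrix completion; correntropy; modal regression; Christoffel–Darboux kernel; list decoding; low-degree lower bounds

## 1. Introduction

Matrix completion asks for a low rank matrix $M\in\mathbb R^{m\times n}$ given a few of its entries [1]. For clean data, the optimal order of the sample size is now attained by efficient algorithms [2]. For contaminated data, Yang, Feng and Suykens [3] proposed to fit a low rank matrix with the loss induced by correntropy [4], also called the Welsch loss. After normalization it reads:

$$\ell_\sigma(x,y)=1-\exp\left(-(x-y)^2/\sigma^2\right).\tag{1}$$

Their experiments recover images in which 70% of the entries carry one-sided errors. At that level, neither the mean nor the median of an observation equals the true entry. The true entry is still the *mode*, and the mode is what (1) estimates for small $\sigma$ [5].

The theory in [3] does not reach this situation. It requires a restricted isometry condition that entry sampling violates, and its error bound grows with the norm of the outliers. This leaves a basic question. Suppose that every entry has its own unknown noise law, and that only the matrix of modes has low rank. Can that matrix be found efficiently from few observations?

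We answer this question for every fixed lower bound $\alpha$ on the probability of a correct observation. Throughout, the entries of $M$ lie in $[-1,1]$ and $k=\lfloor1/\alpha\rfloor$. Our contributions are the following:

- In Section 3, we replace the nonconvex loss by adaptively chosen polynomials of degree $2k$. The degree depends on neither the scale nor the accuracy.
- In Section 4, we match the correntropy risk of $M$ in polynomial time. The sample size is $(m+n)\log(m+n)\,r^{2k}$ times a polynomial in the inverse scale and accuracy (Theorem 1). Under a gap condition on the mode, we estimate $M$ in mean absolute error (Theorem 2). With incoherence and independent uniform sampling, we recover all entries to arbitrary precision (Theorem 3).
- In Section 5, we show that, for $\alpha<1/2$ and $1/\alpha\notin\mathbb N$, any smaller exponent in Theorem 1 would solve a testing problem on which all low-degree statistics fail (Theorem 4).

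Section 2 discusses earlier work, and Section 6 lists the remaining limitations. Two auxiliary propositions are proved in Appendix A.

## 2. Related Work and Discussions

### Existing Robust Matrix Completion Approaches

Refs. [6,7] combine the nuclear norm with the absolute loss and tolerate a constant fraction of randomly located errors. Ref. [8] allows adversarial locations, for a fraction that decreases with the rank. A majority of errors is tolerated in [9] when their signs are random, and in [10] when the noise is symmetric. In these random error models, as in absolute loss regression [11], the true entry is a median of its observation. Ref. [12] treats non-Gaussian channels that are common to all entries, for a fully observed rotationally invariant signal. Ref. [13] studies the identifiability of entrywise mixtures of low rank matrices, which are a special case of our Assumption 1.

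For linear regression, Ref. [14] handles semi-random corruption of fewer than half of the responses. List-decodable regression [15,16] permits a majority of outliers that also corrupt the covariates, but needs anti-concentrated inlier covariates. Entry sampling has no such property. Ref. [17] gives statistical query lower bounds for that problem by matching moments.

A nonconvex loss can also be made linear by approximating it uniformly with a polynomial, in the spirit of [18]. For (1), the degree must be at least of order $1/\sigma$, so this method raises the rank to a power that diverges as $\sigma\to0$. To our knowledge, no earlier completion algorithm handles a majority of arbitrary, entry-dependent outliers in polynomial time from $(m+n)\,\mathrm{poly}(r,1/\sigma,\log(m+n))$ observations.

### Origins of the Tools

We use the Christoffel–Darboux kernel, whose role in data analysis is described in [19]. Our comparison of $\alpha(k+1)$ with $1$ parallels the dimension count in robust subspace recovery [20,21]. Reading a list from the roots of a polynomial goes back to [22]. We use the online matrix predictor of [23] and a projection device from [24]. Repairing a partial completion by regression appears in [25], and our last step is a pseudoskeleton approximation [26]. The lower bound combines moment matching, as in [17,27], with the low-degree method [28]. The main new ingredients are Lemma 2 and the matching construction in Proposition A2.

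## 3. The Proposed Approach

Fix $\alpha\in(0,1)$ and put:

$$k=\lfloor1/\alpha\rfloor,\qquad \kappa=\alpha(k+1)-1>0.$$

Constants $C,c>0$ may change from line to line. They depend only on $\alpha$ and on the constant $A$ in (2). Running times are counted in real arithmetic, with spectral decompositions and convex subproblems treated as polynomial-time primitives.

### 3.1. The Model and the Polynomial Surrogate

Observations arrive in $N$ rounds. In round $t$, an adversary who knows $M$ and the past chooses an entry $e_t$ and a probability law $P_t$ on $\mathbb R$. The learner sees $e_t$ and makes a prediction. It then observes $Y_t\sim P_t$, drawn independently of its current random choices. Write $z_t=M_{e_t}$. This model includes independent sampling from any distribution, as well as any fixed set of entries, each observed once with independent noise.

**Assumption 1.** In every round, $P_t([z_t-\tau,z_t+\tau])\ge\alpha$, where $\tau\ge0$.

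Nothing is assumed about the remaining mass. It may, for example, describe other low rank matrices. To identify $M$, we use a stronger condition.

**Assumption 2.** There are $\gamma,\delta\in(0,1]$ such that, in every round and for every interval $I$ of length at most $\delta$:

$$P_t(\{z_t\})\ge\alpha,\qquad P_t(I\setminus\{z_t\})\le P_t(\{z_t\})-\gamma.$$

For data on a grid of spacing greater than $\delta$, the second inequality says exactly that the correct value is the most likely one, with gap $\gamma$. It also holds for suitable $\gamma,\delta$ when the outliers have uniformly bounded densities, as the chi-square outliers of [3] do.

For $\sigma\in(0,1]$, call a loss $\ell(x,y)\in[0,1]$ *$\sigma$-regular* if it is $C^k$ in $x\in[-1,1]$, with efficiently computable derivatives, and:

$$|\partial_x^k\ell(x,y)|\le A\sigma^{-k}.\tag{2}$$

Here $A\ge1$ is a fixed constant, sufficiently large in terms of $k$. The loss (1) is $\sigma$-regular, as are other smooth bounded redescending losses such as the Geman–McClure loss.

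Our estimate of an entry is a probability measure $\nu$ on $[-1,1]$. Given $\varepsilon\in(0,1]$, define:

$$v(x)=(1,x,\dots,x^k)^T,\quad H=\int vv^T\,d\nu,\quad w=\frac{3A^2}{\varepsilon\sigma^{2k}},\quad \lambda=\frac{\varepsilon}{16^kw}.$$

We attach to $\nu$ a list $L$ and polynomials $g_y$, $y\in\mathbb R$, of degree at most $2k$.

*Spread case: $\lambda_{\min}(H)\ge\lambda$.* Let $K(x,y)=v(x)^TH^{-1}v(y)$ be the Christoffel–Darboux kernel of $\nu$. Set $L=\emptyset$ and:

$$g_y(x)=\frac3\kappa\left(\alpha K(x,x)-\frac{K(x,y)^2}{K(y,y)}\right).\tag{3}$$

*Concentrated case: $\lambda_{\min}(H)<\lambda$.* Let $q$ be the polynomial whose coefficients form a unit eigenvector for $\lambda_{\min}(H)$. Move each complex root of $q$ to the nearest point of $[-1,1]$, and add roots at zero until there are $k$. Let $Q$ be the monic polynomial with these roots, and let $L$ be its set of roots. Let $h_y$ be the Hermite interpolant of $\ell(\cdot,y)$ at the roots, counted with multiplicity. Set:

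$$g_y(x)=h_y(x)-wQ(x)^2.\tag{4}$$

In the first case, the correct observations expose $\nu$ as too spread out, whatever the outliers do. In the second, $\nu$ lives near $k$ points, where the loss is close to a polynomial of low degree.

### 3.2. Affine Measurements

The method uses low rank only through the following property.

**Definition 1.** A class $\mathcal F$ of functions from a set $\mathcal E$ to $[-1,1]$ has *online complexity* $R\ge1$ if, for each $l\in\{1,\dots,2k\}$ and each $N$, there is a deterministic polynomial-time procedure with the following guarantee. In round $t$ it receives $e_t$, outputs $u_t\in[-1,1]$, and receives $a_t\in[-1,1]$. For all inputs and all $f\in\mathcal F$:

$$\sum_{t=1}^Na_t\left(u_t-f(e_t)^l\right)\le\sqrt{RN}.\tag{5}$$

By Proposition A1, the matrices of rank at most $r$ with entries in $[-1,1]$ have:

$$R=C\,r^{2k}(m+n)\log(m+n).\tag{6}$$

The same proposition gives $R=1$ for the functions $E\mapsto\langle E,X\rangle$ with $\|E\|_F,\|X\|_F\le1$. Theorems 1 and 2 therefore also cover bounded affine measurements, with no isometry condition.

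## 4. Algorithms and Analysis

Put $\phi(x)=(x,x^2,\dots,x^{2k})$. Let $G=C\sigma^{-2k}\varepsilon^{-2}$ be the coefficient bound of Lemma 2 below. Take a grid of mesh at most $\varepsilon/G$ in $[-1,1]$, and let $\mathcal M$ be the convex hull of its image under $\phi$.

**Algorithm 1** Moment prediction with adaptive polynomial surrogates.

**Input:** $\alpha,\sigma,\varepsilon,N$, a $\sigma$-regular loss, and the $2k$ procedures of Definition 1.

**For** $t=1,\dots,N$:

1. Give $e_t$ to the procedures and collect their outputs in $u_t\in\mathbb R^{2k}$.
2. Compute the Euclidean projection $\bar u_t$ of $u_t$ onto $\mathcal M$, together with a probability measure $\nu_t$ on the grid such that $\int\phi\,d\nu_t=\bar u_t$. Let $n_t$ be the unit vector along $u_t-\bar u_t$, or zero if $u_t=\bar u_t$.
3. Output a prediction $X_t\sim\nu_t$ and the list $L_t$ attached to $\nu_t$.
4. Observe $Y_t$ and form $g_{Y_t}$ by (3) or (4). Let $\mathbf g_t\in\mathbb R^{2k}$ contain its nonconstant coefficients.
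5. Return the coordinates of $(\mathbf g_t+Gn_t)/(2G)$ to the respective procedures.

Step 2 is a convex quadratic program with $O(G/\varepsilon)$ variables. For fixed $\alpha$, the running time is polynomial in $m,n,N,1/\sigma$ and $1/\varepsilon$.

### 4.1. Correntropy Risk and List Recovery

We use the convention $\operatorname{dist}(z,\emptyset)=\infty$.

**Theorem 1.** *Let $\mathcal F$ have online complexity $R$, and let $z_t=f(e_t)$ for some $f\in\mathcal F$. Let $\sigma,\varepsilon\in(0,1]$, and suppose that Assumption 1 holds with $\tau\le c\sigma^k\varepsilon^{3/2}$. Run Algorithm 1 with a sufficiently small constant multiple of $\varepsilon$.*

*1. For every $\sigma$-regular loss, and in particular for (1):*

$$\mathbb E\sum_{t=1}^N\big(\ell(X_t,Y_t)-\ell(z_t,Y_t)\big)\le\varepsilon N+CR\,\sigma^{-4k}\varepsilon^{-5}.\tag{7}$$

*2. The lists have at most $k$ elements. If the algorithm is run with $\ell\equiv0$, the expected number of rounds with $\operatorname{dist}(z_t,L_t)>\sigma$ is at most the right side of (7).*

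For independent, identically distributed observations, one obtains a completed matrix by stopping before a uniformly random round and querying every entry. Its expected excess risk is at most $2\varepsilon$ once $N\ge CR\sigma^{-4k}\varepsilon^{-6}$. This matrix need not have low rank. The list size cannot be reduced, as an equal mixture of $k$ well-separated constant matrices shows.

The proof uses three lemmas.

**Lemma 1.** *In the concentrated case, $w\int Q^2\,d\nu\le\varepsilon$.*

**Proof.** Write $q(x)=b\prod_i(x-\zeta_i)$, and let $a_i$ be the point of $[-1,1]$ nearest to $\zeta_i$. For $x\in[-1,1]$:

$$(1+|\zeta_i|)\,|x-a_i|\le4|x-\zeta_i|.$$

If $|\zeta_i|\le3$, this follows from $|x-a_i|\le|x-\zeta_i|$. Otherwise it follows from $|x-a_i|\le2$ and $|x-\zeta_i|\ge(1+|\zeta_i|)/2$.

The coefficient vector of $q$ has Euclidean norm one, so $|b|\prod_i(1+|\zeta_i|)\ge1$. Hence $|Q|\le4^k|q|$ on $[-1,1]$. Since $\int q^2d\nu<\lambda$, the claim follows. □

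**Lemma 2.** *The coefficient vector of every $g_y$ has norm at most $G=C\sigma^{-2k}\varepsilon^{-2}$. Suppose that $z\in[-1,1]$ and $\mathbb P(|Y-z|\le\tau)\ge\alpha$, where $\tau\le c\sigma^k\varepsilon^{3/2}$. Then:*

$$\mathbb E\left[\int g_Y\,d\nu-g_Y(z)\right]\ge\mathbb E\left[\int\ell(x,Y)\,d\nu(x)-\ell(z,Y)\right]+2\cdot\mathbf 1\{\operatorname{dist}(z,L)>\sigma\}-4\varepsilon.\tag{8}$$

**Proof.** Consider first the spread case. The definition of $H$ gives:

$$\int K(x,x)\,d\nu(x)=k+1,\qquad \int K(x,y)^2\,d\nu(x)=K(y,y).$$

Therefore $\int g_y\,d\nu=3$ for every real $y$.

In the inner product defined by $H^{-1}$, the quantity $K(z,z)-K(z,y)^2/K(y,y)$ is the squared distance from $v(z)$ to the line through $v(y)$. If $|y-z|\le\tau$, it is at most $\|v(z)-v(y)\|^2/\lambda\le C\tau^2/\lambda$. Since $K(z,y)^2/K(y,y)\ge0$ for all $y$, we obtain:

$$\mathbb E\,\frac{K(z,Y)^2}{K(Y,Y)}\ge\alpha K(z,z)-C\tau^2/\lambda.$$

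Thus $\mathbb Eg_Y(z)\le C\tau^2/\lambda\le\varepsilon$. The left side of (8) is at least $3-\varepsilon$, while the right side is at most $3-4\varepsilon$.

In the concentrated case, the interpolation remainder formula and (2) give, for $x\in[-1,1]$:

$$|\ell(x,y)-h_y(x)|\le A\sigma^{-k}|Q(x)|\le\varepsilon+\tfrac13wQ(x)^2.\tag{9}$$

Together with Lemma 1, this yields, for every $y$:

$$\int g_y\,d\nu\ge\int\ell(x,y)\,d\nu(x)-\tfrac73\varepsilon,\qquad g_y(z)\le\ell(z,y)+\varepsilon-\tfrac23wQ(z)^2.$$

If $\operatorname{dist}(z,L)>\sigma$, then $Q(z)^2\ge\sigma^{2k}$, and so $\frac23wQ(z)^2\ge2$. This proves (8).

It remains to bound the coefficients. In the spread case, $K(x,y)^2\le K(x,x)K(y,y)$ and $K(x,x)\le(k+1)/\lambda$ give $|g_y|\le C/\lambda$ on $[-1,1]$. In the concentrated case, (9) gives $|g_y|\le Cw$ there. All norms on polynomials of degree at most $2k$ are equivalent, which completes the proof. □

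The list depends only on $\nu$. We may therefore let the loss in a round depend on that round's list. The next lemma allows this, and it also allows targets that are only close to $\mathcal F$.

**Lemma 3.** *Let the adversary choose $z_t\in[-1,1]$ together with $e_t$ and $P_t$, subject to Assumption 1 with $\tau\le c\sigma^k\varepsilon^{3/2}$. Let Algorithm 1 use $\sigma$-regular losses $\ell_t$, which may depend on $L_t$. For every $f\in\mathcal F$:*

$$\begin{aligned}&\mathbb E\sum_t\Big(\ell_t(X_t,Y_t)-\ell_t(z_t,Y_t)+2\cdot\mathbf 1\{\operatorname{dist}(z_t,L_t)>\sigma\}\Big)\\&\qquad\le C\varepsilon N+CG\Big(\sqrt{RN}+\mathbb E\sum_t|z_t-f(e_t)|\Big).\end{aligned}\tag{10}$$

**Proof.** The projection satisfies $\langle n_t,\bar u_t-p\rangle\ge0$ for all $p\in\mathcal M$. The point $\phi(z_t)$ lies within $C\varepsilon/G$ of $\mathcal M$. Moreover, $\langle\mathbf g_t+Gn_t,u_t-\bar u_t\rangle\ge0$ because $\|\mathbf g_t\|\le G$. Consequently:

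$$\int g_{Y_t}d\nu_t-g_{Y_t}(z_t)=\langle\mathbf g_t,\bar u_t-\phi(z_t)\rangle\le\langle\mathbf g_t+Gn_t,u_t-\phi(z_t)\rangle+C\varepsilon.$$

Replacing $z_t$ by $f(e_t)$ in the last inner product costs at most $CG|z_t-f(e_t)|$. By (5), the resulting inner products sum to at most $4kG\sqrt{RN}$. Finally, apply Lemma 2 to the left side, conditionally on the past and on $(e_t,z_t,P_t)$. □

**Proof of Theorem 1.** The last sum in (10) vanishes, and $G\sqrt{RN}\le\varepsilon N+G^2R/\varepsilon$. Dropping the indicators and rescaling $\varepsilon$ gives the first assertion. Taking $\ell_t\equiv0$ gives the second. □

### 4.2. Recovery of the Mode

For $\eta\in(0,1]$, define:

$$\theta(\eta,\delta)=c\,\delta^{2k}(\gamma^2\eta)^3,\tag{11}$$

where $c$ is sufficiently small.

**Theorem 2.** *Suppose that Assumption 2 holds for targets $z_t\in[-1,1]$, and write $\theta=\theta(\eta,\delta)$. Let $\mathcal F$ have online complexity $R$, and suppose that $\mathbb E\sum_t|z_t-f(e_t)|\le\theta N$ for some $f\in\mathcal F$. If $N\ge R\theta^{-2}$, a polynomial-time algorithm makes predictions $\hat z_t\in[-1,1]$ with:*

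$$\frac1N\,\mathbb E\sum_t|\hat z_t-z_t|\le\eta.$$

For a matrix of rank $r$ and fixed $\alpha,\gamma,\delta,\eta$, the sample size is thus $O(r^{2k}(m+n)\log(m+n))$.

**Proof.** We first locate $z_t$ within $\delta/2$. Run Algorithm 1 with $\sigma=\delta/(8k)$, with $\varepsilon$ a small constant multiple of $\gamma^2\eta$, and with the following losses.

Call the components of the open $2\sigma$-neighborhood of $L_t$ *clusters*. Each has length at most $\delta/2$. Mollify the indicator of the $3\sigma/2$-neighborhood of $L_t$ with a fixed $C^k$ bump scaled to radius $\sigma/4$, and call the result $\chi$. Define:

$$\ell_t(x,y)=1-\chi(x)\,\mathbf 1\{x\text{ and }y\text{ lie in the same cluster}\}.$$

The function $\chi$ equals one within distance $\sigma$ of $L_t$ and vanishes near the ends of every cluster. Hence $\ell_t$ is $\sigma$-regular. We claim that, for every $x$:

$$\int\big(\ell_t(x,y)-\ell_t(z_t,y)\big)\,dP_t(y)+2\cdot\mathbf 1\{\operatorname{dist}(z_t,L_t)>\sigma\}\ge\gamma\,\mathbf 1\{|x-z_t|>\delta/2\}.\tag{12}$$

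If $\operatorname{dist}(z_t,L_t)>\sigma$, the left side is at least one. Otherwise $z_t$ lies in a cluster $I$, and its expected loss is $1-P_t(I)\le1-P_t(\{z_t\})$. A point $x\in I$ has at least the same expected loss and is within $\delta/2$ of $z_t$. A point $x\notin I$ has expected loss at least $1-P_t(\{z_t\})+\gamma$, by Assumption 2. This proves (12).

Let $b$ be the expected fraction of rounds with $|X_t-z_t|>\delta/2$. By (10) and (12):

$$\gamma b\le C(\varepsilon+G\theta).$$

Next, run an additional copy of the procedure in Definition 1 with $l=1$. Let $\hat z_t$ be its output, and return to it:

$$a_t=\operatorname{sign}(\hat z_t-Y_t)\,\mathbf 1\{|Y_t-X_t|\le\delta/2\}.$$

If $|X_t-z_t|\le\delta/2$, the window around $X_t$ contains $z_t$. Assumption 2 then shows that the conditional expectation of $a_t(\hat z_t-z_t)$ is at least $\gamma|\hat z_t-z_t|$. In the other rounds it is at least $-2\ge\gamma|\hat z_t-z_t|-4$. Hence (5) gives:

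$$\frac\gamma N\,\mathbb E\sum_t|\hat z_t-z_t|\le2\theta+4b\le\frac{C(\varepsilon+G\theta)}{\gamma}.$$

The choices of $\varepsilon$ and $\theta$ make the right side at most $\gamma\eta$. □

**Corollary 1.** *Let $(e_t,Y_t)$ be independent and identically distributed, and let Assumption 2 hold with $z_t=F(e_t)\in[-1,1]$. Suppose that $\mathbb E_e|F(e)-f(e)|\le\theta(\eta,\delta)$ for some $f\in\mathcal F$. From $CR\,\theta(\eta,\delta)^{-2}\log(2/\beta)$ observations, one can compute in polynomial time a function $\hat F:\mathcal E\to[-1,1]$ such that $\mathbb E_e|\hat F(e)-F(e)|\le\eta$ with probability at least $1-\beta$.*

**Proof.** Decrease $c$ in (11) so that Theorem 2 gives accuracy $\eta/40$. The output $\hat z_t$ is a function of the past and of $e_t$. Average these functions over the rounds. By convexity and Markov's inequality, the average has error at most $\eta/4$ with probability at least $0.9$.

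Repeat this an odd number $s=O(\log(2/\beta))$ of times. With probability at least $1-\beta$, at least $3s/4$ runs succeed. Take the pointwise median. At each $e$, at least $s/4$ successful runs have an error no smaller than that of the median. Its error is therefore at most $4/s$ times the sum of the errors of the successful runs. Integrating over $e$ finishes the proof. □

### 4.3. Entrywise Recoverability and Linear Convergence

Let $\Pi_U$ and $\Pi_V$ project onto the column and row spaces of $M$, and let $\mathbf e_i$ denote a coordinate vector. We use the standard incoherence condition, with $\mu\ge1$:

$$\|\Pi_U\mathbf e_i\|^2\le\mu r/m,\qquad\|\Pi_V\mathbf e_j\|^2\le\mu r/n\qquad\text{for all }i,j.\tag{13}$$

**Theorem 3.** *Let $M\in[-1,1]^{m\times n}$ have rank at most $r$ and satisfy (13). Let the observations be independent and identically distributed, with $e_t$ uniform, and let Assumption 2 hold. For every integer $J\ge1$ and $\beta\in(0,1/2)$, a polynomial-time algorithm given these parameters uses at most*

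$$CJ(m+n)\left(\frac{2\mu r}{\gamma\delta}\right)^{C_0k}\log^2\frac{(m+n)J}{\beta}$$

*observations and returns $X$ of rank at most $r$ such that $\max_{i,j}|X_{ij}-M_{ij}|\le2^{-J}$ with probability at least $1-\beta$. Here $C_0$ is an absolute constant.*

The bound does not involve the condition number. If the entries of $M$ are multiples of $2^{2-J}$, rounding recovers $M$ exactly.

**Proof.** Start from the zero matrix. It suffices to halve the entrywise error bound of a matrix $X^\circ$ of rank at most $r$, using fresh observations.

Divide $M$, $X^\circ$ and the observations by the current bound. Then $F=M-X^\circ$ has entries in $[-1,1]$ and rank at most $2r$. This rescaling only enlarges distances, so the residuals $Y_t-X^\circ_{e_t}$ satisfy Assumption 2 for $F$ with the same parameters. Put:

$$\eta=\frac1{34\mu r},\quad\eta_1=\frac{\eta^2}4,\quad b=\sqrt{\frac{2r}{\eta_1}},\quad\theta_1=\theta\Big(\frac{\eta_1}b,\frac\delta b\Big),\quad\eta_0=\min\Big\{\eta,\frac{\theta_1}{2\sqrt{\mu r}}\Big\}.$$

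*Step 1: a Frobenius estimate.* Corollary 1 gives $\hat F$ with mean absolute error at most $\eta_0^2/8$. Thus $\|\hat F-F\|_F\le\eta_0\sqrt{mn}/2$. A best rank-$r$ approximation $Z$ of $X^\circ+\hat F$ satisfies:

$$\|Z-M\|_F\le\eta_0\sqrt{mn}.\tag{14}$$

*Step 2: all rows and columns.* Let the columns of $V$ be an orthonormal basis for the sum of the row spaces of $Z$ and $X^\circ$. There are at most $2r$ of them. Let $\mathcal J$ index the rows $V_j$ of $V$ with $\|V_j\|\le b/\sqrt n$. At most $\eta_1n$ indices lie outside $\mathcal J$.

Fix a row $i$ and put $p_i=\Pi_U\mathbf e_i$, so that $M_{i\cdot}=p_i^TM$. The vector $p_i^TZ-X^\circ_{i\cdot}$ lies in the span of $V$. By (13) and (14), it is within $\eta_0\sqrt{\mu rn}$ of $F_{i\cdot}$. The orthogonal projection $Vx$ of $F_{i\cdot}$ is at least as close, and $\|x\|\le\sqrt n$. Therefore the function $j\mapsto F_{ij}/b$ on $\mathcal J$ is within mean absolute distance $\theta_1$ of:

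$$j\mapsto\big\langle\sqrt n\,V_j/b,\ x/\sqrt n\big\rangle.$$

Both vectors in this inner product have norm at most one.

Apply Corollary 1 for the affine class to fresh residuals from row $i$ with $j\in\mathcal J$, divided by $b$. Use accuracy $\eta_1/b$ and resolution $\delta/b$. Multiply the result by $b$, clip it to $[-1,1]$, and extend it by zero outside $\mathcal J$. This estimates $F_{i\cdot}$ with mean absolute error at most $2\eta_1$, and hence with mean squared error at most $\eta^2$.

Adding $X^\circ$ gives a matrix $X^{\rm row}$, every row of which is within $\eta\sqrt n$ of the corresponding row of $M$. In the same way, we obtain $X^{\rm col}$ with every column error at most $\eta\sqrt m$.

*Step 3: all entries.* Put $s=\eta\sqrt{mn}$. Let $\tilde Z$ retain the singular values of $Z$ that exceed $s$, and define:

$$X^{\rm new}=X^{\rm row}\tilde Z^\dagger X^{\rm col}.$$

This matrix has rank at most $r$. With $\Delta=M-\tilde Z$, we have $\|\Delta\|_2\le2s$ and $\|\tilde Z^\dagger\|_2\le1/s$. It follows that $\|M\tilde Z^\dagger\|_2,\|\tilde Z^\dagger M\|_2\le3$, and that:

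$$\|M\tilde Z^\dagger M-M\|_2=\|\tilde Z\tilde Z^\dagger\Delta+\Delta\tilde Z^\dagger\tilde Z+\Delta\tilde Z^\dagger\Delta-\Delta\|_2\le10s.$$

Put $q_j=\Pi_V\mathbf e_j$. Row $i$ of $X^{\rm row}$ is $p_i^TM$ plus its error, column $j$ of $X^{\rm col}$ is $Mq_j$ plus its error, and $M_{ij}=p_i^TMq_j$. Expanding the product gives:

$$|X^{\rm new}_{ij}-M_{ij}|\le10\mu r\eta+6\sqrt{\mu r}\,\eta+\eta\le\tfrac12.$$

*Sample size.* Allow failure probability $\beta/(4J(m+n))$ in each application of Corollary 1, and put $\Lambda=\log((m+n)J/\beta)$. Step 1 uses at most $C(m+n)r^{2k}\theta(\eta_0^2/8,\delta)^{-2}\Lambda^2$ observations. By a Chernoff bound, $C(m+n)\theta_1^{-2}\Lambda$ further observations supply every row and column in Step 2, except with probability $\beta/(2J)$. Both $\theta_1^{-1}$ and $\theta(\eta_0^2/8,\delta)^{-1}$ are at most $C(2\mu r/(\gamma\delta))^{O(k)}$, because the exponent of the accuracy in (11) is independent of $k$. Summing over the $J$ stages completes the proof. □

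## 5. Sharpness of the Rank Exponent

Without a limit on running time, exponential weights over a net of rank-$r$ matrices gives (7) with $O((m+n)r\log(2r/(\sigma\varepsilon))/\varepsilon)$ as its last term. Linear dependence on $r$ is also attained efficiently when $\alpha>1/2$ and $\tau=0$: apply the predictor of [23] to the absolute loss. We now give evidence that, below one half, the exponent $2k$ is necessary for efficient prediction.

A statistic of a partially observed matrix has *degree at most $D$* if it is a sum of functions, each depending on at most $D$ positions. Such a function may use both whether a position is observed and its value.

**Theorem 4.** *Let $k\ge2$, $1/(k+1)<\alpha<1/k$ and $0<\zeta<1$. There are constants $b,\gamma,\delta,\sigma,\varepsilon>0$ with the following property. For $r=\lfloor n^b\rfloor$ and $n\to\infty$, there are laws $\mathbb P_0,\mathbb P_1$ on partially observed $n\times n$ matrices, each with $\Theta(nr^{2k-\zeta})$ observed entries in expectation, such that:*

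*1. Under $\mathbb P_1$, there is a random $M\in[-1,1]^{n\times n}$ of rank at most $r$. Given $M$ and the observed positions, the values are independent and satisfy Assumption 2.*

*2. Uniformly over statistics $T$ of degree at most $r$:*

$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}.$$

*3. Suppose that a sequential predictor, run on the $N$ observed entries in a fixed order, has expected total excess loss (1) at most $\varepsilon\,\mathbb E_1N+o(nr^{2k-\zeta})$ under $\mathbb P_1$. Then one run of it distinguishes $\mathbb P_0$ from $\mathbb P_1$ with advantage bounded away from zero.*

Assertion 2 is the usual low-degree evidence of computational hardness [28]. It is not a lower bound for all polynomial-time algorithms, and such evidence has known exceptions [29].

**Proof.** In this proof, constants may also depend on $\zeta$.

*Construction.* Take $d$ and the law $\pi(x,y)$ from Proposition A2, and let $p$ be its second marginal. For $\xi\in\{\pm1\}^d$, let $\bar\xi$ be the average of the coordinates. Let $B$ be the law of $\bar\xi$ for uniform $\xi$, and define:

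$$f_y(\xi)=\frac{\pi(\bar\xi,y)}{p(y)B(\bar\xi)}.$$

The function $f_y-1$ is symmetric and orthogonal to all polynomials in $\bar\xi$ of degree less than $2k$. Symmetrizing a Fourier character of degree $l$ gives a polynomial in $\bar\xi$ of degree at most $l$. Hence the Fourier expansion of $f_y-1$ contains only characters of degree at least $2k$.

Let $r'=\lfloor r/d\rfloor$. Independently and uniformly, give row $i$ indices $s_{ia}\in[r']$ and signs $\epsilon_{ia}$, for $a\in[d]$. Give column $j$ independent uniform signs $v_j(a,s)$, for $a\in[d]$ and $s\in[r']$. Set:

$$\xi_{ij}=\big(\epsilon_{ia}v_j(a,s_{ia})\big)_{a\le d},\qquad M_{ij}=\bar\xi_{ij}.$$

Then $\operatorname{rank}M\le dr'\le r$.

Put $D=r^{2k-\zeta}$ and $g=\lceil5k/\zeta\rceil$. Choose $b$ so small that $r^{16k+2}+r^{2kg}=o(n)$. Draw a bipartite graph on the rows and columns with edge probability $D/n$. Delete every edge on a cycle of length at most $g$, and call the result $\Gamma$. The expected number of deleted edges is $O(D^g)=o(n)$, so $|\Gamma|=(1+o(1))nD$ with high probability. We will fix a suitable realization of $\Gamma$.

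Positions outside $\Gamma$ are never observed. Choose a constant $q>0$ such that $qf_y\le1/2$ for all $y$. Under $\mathbb P_1$, given the hidden variables, each $e\in\Gamma$ independently shows the value $y$ with probability $qp(y)f_y(\xi_e)$, and is otherwise unobserved. Under $\mathbb P_0$, this probability is $qp(y)$.

Under $\mathbb P_1$, an observed value has law $\pi(\cdot\mid M_e)$. Proposition A2 therefore gives Assertion 1, with $\delta$ smaller than the spacing of the support.

*Low-degree statistics.* Given $\xi_e$, write the likelihood ratio of the outcome $o_e$ at $e$ as $1+\psi_{o_e}(\xi_e)$. Each $\psi_o$, including the one for an unobserved position, is bounded and contains only characters of degree at least $2k$. For fixed $\xi$, the variable $\psi_{o_e}(\xi)$ has mean zero under $\mathbb P_0$.

The full likelihood ratio is $\sum_{S\subseteq\Gamma}\Psi_S$, where:

$$\Psi_S=\mathbb E_\xi\prod_{e\in S}\psi_{o_e}(\xi_e).$$

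Under $\mathbb P_0$, the term $\Psi_S$ is orthogonal to every function that omits an edge of $S$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{1\le|S|\le r}\mathbb E_0\Psi_S^2=o(1)$. These terms factor over connected components. The sum is thus at most $e^\Sigma-1$, where $\Sigma$ is the same sum over connected $S$.

Let $S$ be connected, with $h$ edges and $h-u$ vertices. If $S$ has a vertex of degree one, averaging over the signs of that vertex gives $\Psi_S=0$. We may therefore assume that all degrees are at least two. Then $u\ge0$, and $h>g$ because $S$ contains a cycle.

Since $\sum_v(\deg v-2)=2u$, columns of degree at least three meet at most $6u$ edges. So at least $h/2-3u$ columns have degree two. Regard each such column as a link between its two rows. The cycle rank of $S$ is $u+1$, so these links contain a forest with at least $h/2-4u-1$ links.

Expand the product defining $\Psi_S$ into characters. The sum of the absolute coefficients is at most $C^h$. Fix one term. At a column of degree two with rows $i,i'$, averaging over the column signs gives zero unless both edges use the same set of coordinates, and $s_{ia}=s_{i'a}$ for every $a$ in this set. The set has at least $2k$ elements. Removing leaves of the forest one at a time shows that each link contributes a probability factor of at most $(r')^{-2k}$. Hence:

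$$\Psi_S^2\le C^h\,r^{-2kh+16ku+4k}.$$

There are at most $(8n)^{h-u}h^{2(u+1)}$ possible graphs $S$: choose a plane spanning tree, its vertex labels, and the $u+1$ remaining edges. Each lies in $\Gamma$ with probability at most $(D/n)^h$. Therefore:

$$\mathbb E_\Gamma\Sigma\le r^{4k}\sum_{g<h\le r}h^2(Cr^{-\zeta})^h\sum_{u\ge0}\left(\frac{r^{16k+2}}n\right)^u=O(r^{-k}).$$

By Markov's inequality, we can fix $\Gamma$ with $\Sigma=o(1)$ and $|\Gamma|=(1+o(1))nD$. This proves Assertion 2.

*Prediction gives a test.* The strict inequalities in Proposition A2 imply:

$$\rho:=\sum_x\pi(x,x)-\max_yp(y)>0.$$

Take $\varepsilon=\rho/4$. Choose $\sigma$ so small that, for every real $x$:

$$\sum_yp(y)e^{-(x-y)^2/\sigma^2}\le\max_yp(y)+\rho/4.$$

Let $U=|\Gamma|^{-1}\sum_te^{-(X_t-Y_t)^2/\sigma^2}\in[0,1]$ be the normalized score of the predictor. Under $\mathbb P_0$, each value is independent of its prediction, so $\mathbb E_0U\le q(\max_yp(y)+\rho/4)$.

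Under $\mathbb P_1$, each $\xi_e$ is uniform. Thus $\mathbb E_1N=q|\Gamma|$, and the expected number of correct observations is $q|\Gamma|\sum_x\pi(x,x)$. The assumed guarantee gives:

$$\mathbb E_1U\ge q\Big(\sum_x\pi(x,x)-\varepsilon\Big)-o(1).$$

Accepting with probability $U$ has advantage at least $q\rho/2-o(1)$. □

## 6. Concluding Remarks

A bounded low rank matrix can be completed in polynomial time when its entries are only the modes of their observations, provided that the modes have a gap and a fixed positive mass. Without a gap, its correntropy risk can still be matched, and lists of optimal size can be produced. The risk bound holds for all regular bounded losses. This addresses, with a different algorithm, the question in [3] about other redescending losses.

Several limitations remain. The results do not analyze the thresholding iterations of [3], and our polynomial bounds are too large to explain the experiments there quantitatively. Theorem 1 allows inlier noise only well below the scale $\sigma$, while Theorems 2 and 3 require exact inliers. The lower bound concerns sequential prediction on a pattern that depends on the matrix. It does not determine the best exponent under uniform sampling or at the endpoints $\alpha=1/k$.

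## Appendix A. Online Procedures and a Moment-Matching Law

**Proposition A1.** *The matrices of rank at most $r$ with entries in $[-1,1]$ have online complexity (6). The affine class of Section 3.2 has online complexity one.*

**Proof.** We use two published results.

- By [30], a matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $UV^T$, with every row of $U$ and $V$ of squared norm at most $\sqrt r$.
- The main theorem of [23] concerns classes of matrices $W\in[-1,1]^{m\times n}$ for which $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)=P_+-P_-$. Here $P_\pm$ are positive semidefinite, with diagonal entries at most $\beta\ge1$ and total trace at most $T$. It gives an efficient deterministic predictor, with values in $[-1,1]$, whose regret for convex $1$-Lipschitz losses is $O(\sqrt{\beta TN\log(m+n)})$.

Taking $l$-th tensor powers of the rows factors the entrywise power $M^{\circ l}$ as $U_lV_l^T$, with squared row norms at most $r^{l/2}\le r^k$. Set:

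$$P_\pm=\frac12\begin{pmatrix}U_l\\\pm V_l\end{pmatrix}\begin{pmatrix}U_l\\\pm V_l\end{pmatrix}^T.$$

We may take $\beta=r^k$ and $T=(m+n)r^k$, which gives (6).

For the affine class, $\langle E,X\rangle^l=\langle E^{\otimes l},X^{\otimes l}\rangle$. Projected online gradient descent on the unit ball, started at zero with step $N^{-1/2}$, has regret at most $\sqrt N$ [31]. □

**Proposition A2.** *Let $k\ge2$ and $\alpha<1/k$. There are an integer $d$, a set $\mathcal Y$ of $2k+2$ possible values of the average $\bar\xi$ of $d$ uniform signs, and a strictly positive probability law $\pi$ on $\mathcal Y^2$ such that:*

*1. For all $x\ne y$, we have $\pi(x,x)>\alpha\sum_{y'}\pi(x,y')$ and $\pi(x,x)>\pi(x,y)$.*

*2. For every $y$, the conditional law of $x$ given $y$ has the same moments as $\bar\xi$ through degree $2k-1$.*

**Proof.** We first match standard Gaussian moments. Consider the $k\times k$ Jacobi matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$ and diagonal $(0,\dots,0,1)$. Its spectral measure $\omega_+$ at the first coordinate has $k$ atoms. Counting weighted closed walks shows that its moments are Gaussian through degree $2k-2$, and that its next moment is positive.

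Let $\omega_-$ be the reflection of $\omega_+$. Then $\omega_0=(\omega_++\omega_-)/2$ has Gaussian moments through degree $2k-1$. The nonzero signed measure $\omega_+-\omega_-$ annihilates polynomials of degree at most $2k-2$, so it has at least $2k$ atoms. The supports $\mathcal A_\pm$ of $\omega_\pm$ are therefore disjoint.

Put $\mathcal A=\mathcal A_+\cup\mathcal A_-$ and $W(x)=\prod_{a\in\mathcal A}(x-a)$, which is an even polynomial. By the divided difference formula, $(\omega_+-\omega_-)(a)=c_1/W'(a)$ for some $c_1>0$. For large $T$, define a signed measure on $\mathcal A\cup\{\pm T\}$ by:

$$\varrho(x)=-\frac{c_1T^2}{\big(W(x)(x^2-T^2)\big)'}.$$

It annihilates polynomials of degree at most $2k$. On $\mathcal A$, it tends to $\omega_+-\omega_-$ as $T\to\infty$. Also, $\varrho(\pm T)=\mp s_T$, where $s_T=c_1T/(2W(T))>0$.

For small $t>0$, define the unnormalized masses:

$$\pi(x,y)=\begin{cases}\omega_0(x)+\Big[\pm\big(\tfrac12-t+t^4(2xy-y^2)\big)-t^3x\Big]\varrho(x),&y\in\mathcal A_\pm,\\[4pt]t\,\omega_0(x)+t^2(\mp1-x)\varrho(x),&y=\pm T.\end{cases}$$

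The multiplier of $\varrho$ is affine in $x$. Hence each $\pi(\cdot,y)$ has moments proportional to the Gaussian ones through degree $2k-1$. We take $t$ small and then $T$ large, and write $o(1)$ for terms that vanish as $T\to\infty$.

For $x\in\mathcal A_\pm$, the ratio $\pi(x,y)/\omega_\pm(x)$ equals, up to $o(1)$:

- $1-t+O(t^3)$ for $y\in\mathcal A_\pm$;
- $t+O(t^3)$ for $y\in\mathcal A_\mp$;
- $t/2+O(t^2)$ for $y\in\{T,-T\}$.

These masses are positive, and the diagonal share is arbitrarily close to $1/k$. For distinct $x,y$ in the same set $\mathcal A_\pm$, we have $\pi(x,x)-\pi(x,y)=t^4(x-y)^2|\varrho(x)|>0$.

For $x=\pm T$, we have:

$$\pi(x,x)=t^2(T+1)s_T,\qquad\pi(x,-x)=t^2(T-1)s_T.$$

For $y\in\mathcal A$, we have $\pi(x,y)=(t^3+O(t^4)+o(1))\,Ts_T$. These masses are positive, the diagonal is strictly largest, and its share is arbitrarily close to $1/2\ge1/k$. Thus Assertion 1 holds.

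Finally, let $d$ be large, and move each support point to a nearest possible value of $\sqrt d\,\bar\xi$. The moments of $\sqrt d\,\bar\xi$ tend to the Gaussian moments. The Vandermonde matrix of degrees $0,\dots,2k-1$ on the support has full row rank. A perturbation of the masses that vanishes as $d\to\infty$ therefore makes every conditional law match the moments of $\sqrt d\,\bar\xi$ exactly. Positivity and the strict inequalities persist. Dividing the support by $\sqrt d$ and normalizing the total mass completes the proof. □

## References

1. Candès, E.J.; Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.* **2009**, *9*, 717–772.
2. Hariri, E. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
3. Yang, Y.; Feng, Y.; Suykens, J.A.K. Correntropy based matrix completion. *Entropy* **2018**, *20*, 171.
4. Liu, W.; Pokharel, P.P.; Príncipe, J.C. Correntropy: Properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* **2007**, *55*, 5286–5298.
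5. Feng, Y.; Fan, J.; Suykens, J.A.K. A statistical learning approach to modal regression. arXiv:1702.05960.
6. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 11.
7. Chen, Y.; Jalali, A.; Sanghavi, S.; Caramanis, C. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory* **2013**, *59*.
8. Cherapanamjeri, Y.; Gupta, K.; Jain, P. Nearly-optimal robust matrix completion. arXiv:1606.07315.
9. Ganesh, A.; Wright, J.; Li, X.; Candès, E.J.; Ma, Y. Dense error correction for low-rank matrices via principal component pursuit. In Proceedings of ISIT, 2010.
10. d'Orsi, T.; Liu, C.-H.; Nasser, R.; Novikov, G.; Steurer, D.; Tiegel, S. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
11. Elsener, A.; van de Geer, S. Robust low-rank matrix estimation. arXiv:1603.09071.
12. Yun, Y.; Dudeja, R. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.
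13. Pimentel-Alarcón, D.L. Mixture matrix completion. arXiv:1808.00616.
14. Diakonikolas, I.; Park, J.H.; Tzamos, C. ReLU regression with Massart noise. In Proceedings of NeurIPS, 2021.
15. Karmalkar, S.; Klivans, A.; Kothari, P. List-decodable linear regression. In Proceedings of NeurIPS, 2019.
16. Raghavendra, P.; Yau, M. List decodable learning via sum of squares. In Proceedings of SODA, 2020.
17. Diakonikolas, I.; Kane, D.; Pensia, A.; Pittas, T.; Stewart, A. Statistical query lower bounds for list-decodable linear regression. In Proceedings of NeurIPS, 2021.
18. Shalev-Shwartz, S.; Shamir, O.; Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* **2011**, *40*.
19. Lasserre, J.B.; Pauwels, E.; Putinar, M. *The Christoffel–Darboux Kernel for Data Analysis*; Cambridge University Press, 2022.
20. Hardt, M.; Moitra, A. Algorithms and hardness for robust subspace recovery. In Proceedings of COLT, 2013.
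21. Zhang, T. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference* **2016**, *5*.
22. Sudan, M. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* **1997**, *13*.
23. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *SIAM J. Comput.* **2017**, *46*.
24. Cutkosky, A.; Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In Proceedings of COLT, 2018.
25. Kelner, J.A.; Li, J.; Liu, A.; Sidford, A.; Tian, K. Matrix completion in almost-verification time. arXiv:2308.03661.
26. Goreinov, S.A.; Tyrtyshnikov, E.E.; Zamarashkin, N.L. A theory of pseudoskeleton approximations. *Linear Algebra Appl.* **1997**, *261*.
27. Feldman, V.; Perkins, W.; Vempala, S. On the complexity of random satisfiability problems with planted solutions. In Proceedings of STOC, 2015.
28. Kunisky, D.; Wein, A.S.; Bandeira, A.S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
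29. Jia, H.; Vijayaraghavan, A. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
30. Linial, N.; Mendelson, S.; Schechtman, G.; Shraibman, A. Complexity measures of sign matrices. *Combinatorica* **2007**, *27*.
31. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In Proceedings of ICML, 2003.
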